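# Flips per Scan: Tight Bounds for Running WalkSAT over a Read-Only Clause Table

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the ground clauses of a Markov Logic Network do not fit in memory, the Tuffy system of Niu, Ré, Doan and Shavlik runs WalkSAT by scanning its clause table once per flip. We determine how far this can be improved. We consider worst-case tables of polynomial size that may contain repeated rows and can only be scanned, and runs that begin at a given world. For $n$ atoms, clauses of at most $k$ literals, and fixed $k$ and $\varepsilon>0$, the best achievable number of flips per scan is: (1) $\Theta(1)$ if $k\ge3$ and memory is between $\tilde O(n)$ and $n^{k-1-\varepsilon}$ bits, so that Tuffy's method is optimal; (2) $\Theta(\log n/\log\log n)$ if $k\ge 3$ and memory is between $\tilde O(n^{k-1})$ and $n^{k-\varepsilon}$ bits; and (3) $\Theta(\log n)$ if $k=2$ and memory is between $\tilde O(n)$ and $n^{2-\varepsilon}$ bits. Our algorithms reproduce WalkSAT's distribution exactly. Our lower bounds are unconditional, and they apply to algorithms that only approximate the distribution of its final answer.

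## 1. INTRODUCTION

Inference in a Markov Logic Network (MLN) typically grounds the rules into a table of weighted clauses and then runs the local search procedure WalkSAT [17] on that table. Tuffy [20] showed that a relational database performs the first task very well and the second very badly. Its database-resident search, Tuffy-mm, keeps the atoms in memory and scans the clauses at every step. It makes between 0.03 and 13 flips per second, against at least 7,900 for Tuffy's in-memory search [20, Table 3 and App. B.2].

Niu et al. attribute this gap to the sequential nature of local search, and their hybrid architecture rests on that diagnosis. Their evidence is experimental, together with an estimate that assumes one disk access per flip [20, App. C.1]. The assumption is not obvious. A random walk on a graph looks just as sequential, yet $T$ steps can be sampled in $\tilde O(\sqrt T)$ scans of the edges with near-linear memory [11]. Could a similar method rescue WalkSAT?

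We show that it cannot, although one scan per flip is not always the limit. Table 1 gives the answer. Most increases in memory buy nothing: for clauses of five literals, $n^{3.9}$ bits are no better than $O(n\log n)$ bits, up to a constant factor.

| Memory $S$ (bits) | $k=2$ | $k\ge3$ |
|---|---|---|
| $Cn\log n\le S\le n^{k-1-\varepsilon}$ | (empty range) | $\Theta(1)$ |
| $Cn^{k-1}\log^{k+1}n\le S\le n^{k-\varepsilon}$ | $\Theta(\log n)$ | $\Theta(\log n/\log\log n)$ |
| $S\ge Cn^k\log n$ | one scan in total | one scan in total |

**Table 1: Optimal worst-case flips per scan from a given starting world, in the model of Section 2.1. $C$ is a large constant.**

*Related Work.* The closest work concerns sampling random walks from graph streams [11, 16, 8]. Chen et al. [8] show that sampling a $T$-step walk, $T\le n$, in a constant number $p$ of passes needs $\tilde\Omega(nT^{1/p})$ space. By [11], graph walks cannot yield near-linear pass bounds at our memory sizes. Streaming lower bounds are also known for deciding satisfiability [9] and for solving constraint problems exactly [18], but a short run of WalkSAT need not solve those problems. Among greedy processes, the lexicographically first maximal independent set needs $\tilde\Omega(n^{1/3})$ passes with near-linear memory [1, 2]. We know of no earlier bound on the scans that WalkSAT needs, beyond Tuffy's one per flip. Appendix C credits the techniques we borrow.

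*Contributions and Outline.*

- In Section 3.1, we give Horn tables of width $k\ge3$ that WalkSAT solves from the all-false world in $T$ expected flips. On them, *every* solver needs $\Omega(T)$ scans, provided $ST^k\le n^{k-1-\varepsilon}$.
- In Section 3.2, we use $\tilde O(n^{k-1})$ bits to execute $\Omega(\log n/\log\log n)$ flips in two scans, and $\Omega(\log n)$ flips when $k=2$.
- In Section 3.3, we prove matching lower bounds, which are our main result. We use repeated rows to make WalkSAT carry out a long computation reliably despite its noise, even with two-literal clauses.

## 2. PRELIMINARIES

### 2.1 Search over a Clause Table

A *clause table* of width $k$ is a bag of rows over $n$ atoms. Each row has a clause of at most $k$ literals on distinct atoms, and a positive integer weight. Rows may repeat, as they do when different groundings of a rule differ only in their evidence atoms. The *cost* of a world is the total weight of its violated rows.

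One *flip* of WalkSAT picks a violated row uniformly at random. With probability $1/2$ it flips a uniformly random atom of that row. Otherwise it makes a *greedy* move: it flips the atom of the row that gives the lowest cost, breaking ties by index. A run stops when its budget of flips is spent or the cost is zero, and it returns the best world visited. This is one try of [20, Algorithm 1]. The starting world is either uniformly random or given, as in Tuffy's Gauss-Seidel search.

We fix $k\ge2$ and $\varepsilon>0$ and let $n$ grow. The number of rows, the weights and the budget are at most $n^\kappa$, for a sufficiently large constant $\kappa=\kappa(k)$. Hidden constants depend on $k$ and $\varepsilon$. Logarithms are binary.

*Problem Description.* A *scanning algorithm* is a randomized algorithm with $S\ge n$ bits of memory that reads the table sequentially, in a worst-case stored order, some number of times. Its computation is unrestricted, but it cannot write to disk. It *implements* WalkSAT if, on every input, the world it holds at the end is within total variation distance $1/2$ of WalkSAT's answer. We want to minimize the number of scans.

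There are two simple solutions. With $O(n\log n)$ bits, one scan can sample a violated row and compute the cost of flipping each atom, which gives one flip per scan. With $O(n^k\log n)$ bits, one scan can record the count and total weight of every clause.

### 2.2 Pointer Chasing

Let $V_A,V_B$ be disjoint sets of size $N$. Alice holds a uniformly random bijection $f:V_A\to V_B$, and Bob holds an independent one $g:V_B\to V_A$. Fix $z_0\in V_A$, and let $z_1=f(z_0)$, $z_2=g(z_1)$, and so on. Each application is a *hop*.

**Lemma 2.1.** *Suppose a deterministic protocol sends $m$ messages of $S$ bits each, and its transcript determines a vertex $y$. For all integers $1\le H\le H'$,*

$$\Pr\big[y\in\{z_0,\dots,z_{H'}\}\setminus\{z_0,\dots,z_H\}\big]\le \frac{12m}{H}+O\!\left(\frac{mS+H'}{N}\right).$$

The proof is in Appendix A. In our tables, no row depends on both $f$ and $g$, and we store Alice's rows before Bob's. By passing its memory back and forth, a $p$-scan algorithm gives a protocol with $m=2p$. Averaging over its coins extends the lemma to randomized algorithms.

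## 3. SCAN COMPLEXITY

### 3.1 One Flip per Scan

A clause can use several recently flipped atoms as the address of the next one, and there may be too many addresses to cache.

**Example 1** Let $y_t=F_t(y_{t-2},y_{t-1})$ be a recurrence over $q$ symbols, and let the atom $x_{t,a}$ mean $y_t=a$. The clauses $x_{t-2,a}\wedge x_{t-1,b}\to x_{t,F_t(a,b)}$ store $q^2$ pointers per position with only $q$ atoms per position. If the weights decrease with $t$, WalkSAT follows the recurrence at constant speed.

**Theorem 3.1.** *Let $k\ge3$, $T\ge\log^2n$ and $ST^k\le n^{k-1-\varepsilon}$. There is a family of Horn tables of width $k$, without repeated rows, with the following properties. Each has a unique zero-cost world, which WalkSAT reaches from the all-false world in at most $T$ expected flips. Any scanning algorithm that finds this world with probability $2/3$ needs $\Omega(T)$ scans.*

The proof is in Appendix B.1.

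### 3.2 Many Flips per Scan

The addresses in Example 1 have $k-1$ atoms. Once memory reaches $\tilde O(n^{k-1})$, we can keep a sample of rows for every such address. The samples do not determine the next flip, which may depend on rows lying entirely among recently touched atoms. They do confine the set of atoms touched in the near future to a short list of candidates. A second scan then collects the missing information for all candidates at once.

**Theorem 3.2.** *With $O(n^{k-1}\log^{k+1}n)$ bits, $T$ flips of WalkSAT from any world can be sampled exactly in $O(1+T\log\log n/\log n)$ scans. For $k=2$, $O(1+T/\log n)$ scans suffice.*

The proof is in Appendix B.2. The two bounds differ because $\ell$ flips have $\ell^{O(\ell)}$ candidates in general, but only $2^{O(\ell)}$ when $k=2$.

### 3.3 Matching Lower Bounds

To defeat memory $n^{k-\varepsilon}$, all $k$ atoms of a clause must serve as the address, and none is left to name the result. WalkSAT must instead read the result piece by piece, from which clauses are present, and assemble a new address. For long runs it must also erase and reuse atoms. Meanwhile, noise flips the atoms of an address with constant probability whenever they are read.

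**Example 2** Join atoms $x_0,\dots,x_W$ by heavy equivalences $x_{i-1}\leftrightarrow x_i$ of decreasing weight. Greedy moves push a disagreement toward $x_W$. A flip of $x_0$ therefore spreads to the whole chain with constant probability, while a flip of $x_W$ is undone except with probability $3^{1-W}$. The chain is a bit that is written at one end and read at the other.

Reliable chains are slow to write. We use a constant number of such writes per address lookup, or per batch of lookups. The remaining work is done with short, unreliable chains whose errors are repaired.

**Theorem 3.3.** *Let $T\ge\log^2n$. Any scanning algorithm that implements WalkSAT from a given world with a budget of at least $T$ flips needs:*

*(a) $\Omega(T)$ scans, if $k\ge3$ and $ST\le n^{k-1-\varepsilon}$;*

*(b) $\Omega(T/\log n)$ scans, if $k=2$ and $ST\le n^{2-\varepsilon}$;*

*(c) $\Omega\big(T/(\log T+\log n/\log\log n)\big)$ scans, if $k\ge3$ and $ST\le n^{k-\varepsilon}$.*

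*The same bounds hold from a uniformly random world with a budget of at least $T+n$. The hard tables are satisfiable, have unit weights, and contain repeated rows.*

The proof is in Appendices B.3–B.6. Unlike Theorem 3.1, this theorem concerns WalkSAT's own answer, since its tables also have trivial zero-cost worlds.

## 4. CONSEQUENCES

*Optimal Rates.* Say that an algorithm achieves $\rho$ flips per scan if it implements every run of $T$ flips from a given world in $O(1+T/\rho)$ scans. Table 1 follows from Section 2.1, Theorem 3.2, and Theorem 3.3 with $T=\log^2n$ and $\varepsilon/2$ in place of $\varepsilon$. In the corresponding memory ranges, (a) and (b) are tight for every admissible $T$. Bound (c) is tight for $T\le n^{O(1/\log\log n)}$, and within a factor $O(\log\log n)$ for larger admissible $T$.

*Random Starts.* Take $S=\tilde O(n)$, which is the setting of Tuffy-mm. For $k\ge4$, a run of $T$ flips from a random world needs $\Theta(T)$ scans whenever $2n\le T\le n^{k-2-\varepsilon}$. Even for $k=2$, a run of $2n$ flips needs $n^{1-o(1)}$ scans.

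*A Fixed MLN.* For each $k$, the tables of Theorem 3.3 come from one MLN. For each sign pattern $s$ on $j\le k$ literals, take the weight-one rule $e_s(x_1,\dots,x_j,i)\to\pm p(x_1)\vee\dots\vee\pm p(x_j)$, where $e_s$ is evidence and $i$ is a row identifier.

*Other Queries.* A selection, aggregate or index lookup that can be answered in one pass within the memory budget can be replaced by a scan. The lower bounds therefore also count such queries. They do not cover algorithms that write derived tables, such as self-joins, to disk.

## 5. CONCLUSION

For worst-case read-only tables, Tuffy's diagnosis that WalkSAT is sequential is correct up to a logarithmic factor. Below a memory threshold near $n^{k-1}$ it is correct up to a constant. It remains open whether the middle row of Table 1 is tight for tables without repeated rows, and whether the $\log T$ term in Theorem 3.3(c) can be removed.

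# APPENDIX

## A. MATERIAL FOR PRELIMINARIES

*Proof of Lemma 2.1.* We refine the protocol by revealing extra information. After each round, conditioned on the history, $(f,g)$ will be uniform on a product $X\times Y$. All members of $X$ contain a partial bijection $\rho$, and all members of $Y$ contain a partial bijection $\sigma$. We call these edges *fixed*; initially there are none. Define

$$\Phi(X,\rho)=|\rho|+\log\frac{(N-|\rho|)!}{|X|}\ \ge\ |\rho|.$$

For a set $\alpha$ of $j$ further edges, let $X_\alpha=\{f\in X:f\supseteq\alpha\}$. Call $(X,\rho)$ *dense* if $\Phi(X_\alpha,\rho\cup\alpha)\ge\Phi(X,\rho)$ whenever $X_\alpha\neq\emptyset$. Equivalently,

$$\frac{|X_\alpha|}{|X|}\le 2^j\,\frac{(N-|\rho|-j)!}{(N-|\rho|)!}.\tag{1}$$

The same definitions apply to Bob.

To *restore density*, choose a possibly empty $\alpha$ that minimizes $\Phi(X_\alpha,\rho\cup\alpha)$. Split off this part, which is dense, and repeat on the remainder. Then reveal which part contains $f$. A part split off when a fraction $u$ of $X$ remains has potential at most $\Phi(X,\rho)+\log(1/u)$. The expected increase is thus at most $\int_0^1\log(1/u)\,du<2$.

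The *known path* consists of the vertices reachable from $z_0$ along fixed edges. In each of the first $m$ rounds, a player sends a message and restores density. This raises the expected potential by at most $S+2$.

We then add $H'$ rounds. In each, unless the known path has closed into a cycle, the owner of its next edge reveals and fixes that edge, and restores density. The edge has entropy at most $\log(N-|\rho|)$ if it is Alice's, and likewise for Bob. Such a round therefore adds at most $3$ in expectation.

By Markov's inequality, the number of fixed edges ever exceeds $N/16$ with probability $O((mS+H')/N)$.

*Claim.* If a round starts with $F\le N/16$ fixed edges, then each vertex off the known path joins it in that round with conditional probability at most $6/N$.

Suppose Alice moves. The fixed edges divide the vertices into cycles and maximal paths. Call the maximal paths *segments*, including those with a single vertex. The known path grows by entering distinct segments, each at its first vertex and through a new edge of $f$. Every entered segment but the last starts in $V_B$ and ends in $V_A$, so it contains a fixed edge.

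Hence there are at most $F^{j-1}$ ways to reach a given segment as the $j$th one, and $j\le F+1$. Each way prescribes $j$ edges of $f$, and by (1) it has probability at most $(4/N)^j$. The claim follows from $\sum_{j\ge1}F^{j-1}(4/N)^j<6/N$.

There are $2N$ vertices, so each such round adds at most $12$ of them in expectation. Outside the event that too many edges are fixed, the known path after $m$ rounds thus lies in $\{z_0,\dots,z_H\}$, except with probability $12m/H$. At that point $y$ is determined. It joins the path during the extra rounds with probability at most $6H'/N$. After those rounds the path contains $z_0,\dots,z_{H'}$, which proves the lemma. □

## B. MATERIAL FOR SCAN COMPLEXITY

### B.1 Theorem 3.1

Let $d=k-1$. Consider a sequence $y_1,\dots,y_M\in[q]$ whose first $d$ terms are given and which satisfies $y_t=F_t(y_{t-d},\dots,y_{t-1})$ for $t>d$. We use atoms $x_{t,a}$ and three kinds of rows:

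- For $t\le d$, the row $\bigwedge_{j<t}x_{j,y_j}\to x_{t,y_t}$, with weight $M+1-t$.
- For $t>d$ and $a\in[q]^d$, the row $x_{t-d,a_1}\wedge\dots\wedge x_{t-1,a_d}\to x_{t,F_t(a)}$, with weight $M+1-t$.
- For all $t$ and $a<b$, the row $\neg x_{t,a}\vee\neg x_{t,b}$, with weight $1$.

The unique zero-cost world makes exactly the atoms $x_{t,y_t}$ true.

From the all-false world, WalkSAT maintains the following invariant. Only atoms $x_{j,y_j}$ are true, and if $t$ is the first position with no true atom, then no $d$ consecutive positions after $t$ have true atoms.

Under the invariant, the only violated row is the one that derives $x_{t,y_t}$, so the cost is $M+1-t$. Flipping its head preserves the invariant and increases $t$. Flipping a body atom decreases $t$ and leaves a run of at most $d-1$ true positions after the new gap, which also preserves the invariant.

The greedy move therefore flips the head. The number of true atoms rises with probability at least $\frac12+\frac1{2k}$, so it reaches $M$ within $kM$ expected flips.

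Every permutation of $[q]^d$ is a composition of $2d-1$ maps that each change one coordinate, in the order $1,\dots,d,\dots,1$ [3, 7]. One such map takes $d$ steps of the recurrence, all but one of which copy $y_{t-d}$. Identifying $V_A$ and $V_B$ with $[q]^d$, we encode $H$ hops in $M=d+Hd(2d-1)$ positions. Each $F_t$ depends on at most one of $f$ and $g$.

Choose $H=\Theta(T)$ with $kM\le T$, and let $q=\lfloor n/M\rfloor$. Then $N=q^d$ satisfies $ST=o(N)$. The zero-cost world reveals $z_H$, which differs from $z_0,\dots,z_{H-1}$ with probability $1-O(H/N)$. For $p\le T$ scans, Lemma 2.1 gives $2/3\le24p/(H-1)+o(1)$. Hence $p=\Omega(T)$. □

### B.2 Theorem 3.2

We execute a phase of $\ell\le\log n$ flips from a world $x$ in two scans. Let $U$ be the set of atoms in the rows picked so far in the phase. Then $|U|\le k\ell$, and the current world agrees with $x$ outside $U$.

*Lists.* For each set $A$ of at most $k-1$ literals, including $A=\emptyset$, the list $\mathcal L_A$ contains the rows $C\supsetneq A$ in which every literal of $C\setminus A$ is false in $x$. The atoms of $C\setminus A$ form the row's *tail*. The row is *fresh* if its tail avoids $U$.

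Classifying rows by their literals on $U$ partitions the currently violated rows into:

1. the violated rows whose atoms all lie in $U$; and
2. for each set $A$ of at most $k-1$ currently false literals on $U$, the fresh rows of $\mathcal L_A$.

Order the lists independently and uniformly at random. To pick a violated row, choose a class with probability proportional to its size. In class 1, choose a uniform row. In a list, take the first fresh row.

This choice is exactly uniform. To see why, expose each list only as far as the last row taken from it. No exposed row is ever fresh again, so the fresh rows are always in uniformly random relative order.

*First Scan.* Generate each order by inserting arriving rows at uniformly random ranks. Store the length of the list and the ranks of the retained rows. Among rows with equal tails, retain only the earliest.

Whenever $k\ell+2$ retained tails form a sunflower (their pairwise intersections all equal one core), discard the latest. If the discarded tail avoids $U$, then so does the core, and so does one of the $k\ell+1$ earlier tails. A discarded row is therefore never the first fresh row.

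Any family of more than $j!(s-1)^j$ sets of size $j$ contains a sunflower with $s$ members [12]. So we retain $O(\ell^k)$ rows per list, which takes $O(n^{k-1}\ell^k\log n)$ bits in total.

*Candidates.* A *candidate* is a set obtainable from $\emptyset$ by at most $\ell$ operations of this form: choose a literal set $A$ on the current set, and add the tail of the first fresh row of $\mathcal L_A$. The set $U$ is always a candidate, and the candidates can be computed after the first scan. There are at most $(2k\ell+2)^{(k-1)\ell}$ of them. This is at most $\sqrt n$ for some $\ell=\Theta(\log n/\log\log n)$.

For $k=2$, we show that there are at most $2^{10\ell}$ candidates, so we may take $\ell=\lfloor(\log n)/20\rfloor$. Fix a candidate $U$ and a sequence of operations that produces it. We describe $U$ to a decoder who knows the lists and builds a set $U'\subseteq U$, initially empty.

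Let $C_1,C_2,\dots$ be the rows taken from $\mathcal L_\emptyset$, and let $U_j$ be the set just before $C_j$ was taken. While $C_j$ is the next row to be decoded, we maintain $U'\subseteq U_j$. The first row of $\mathcal L_\emptyset$ that avoids $U'$ is then either $C_j$ or an earlier row, which must meet $U_j$. In the first case the decoder adds all its atoms. In the second it adds one of its atoms that lies in $U_j$. Each step has three possibilities and enlarges $U'$. Padding with a stop symbol, this part takes $4\ell$ bits.

The decoder next processes the atoms of $U'$ in order of insertion, including those added along the way. For each of the two literals $\lambda$ on an atom, the tails in $\mathcal L_{\{\lambda\}}$ are single atoms. The decoder adds the tails in the longest prefix of this list whose tails lie in $U$. It only needs the number of new atoms, which we write in unary. This takes at most $3|U|\le6\ell$ bits in total.

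Every atom that was added to $U$ from such a list lies in such a prefix. Induction on the operations gives $U'=U$.

*Second Scan.* For each candidate $U$ and each set $A$ of at most $k$ literals on $U$, record the number and total weight of the rows equal to $A$. If $|A|<k$, record the same for the fresh rows of $\mathcal L_A$. This takes $O(\sqrt n\,\ell^k\log n)$ bits.

By the partition above, these numbers determine the class sizes, the distribution within class 1, and the cost of every world that agrees with $x$ outside $U$. A picked row's atoms join $U$ before one of them is flipped, so greedy moves can be evaluated too. We can thus run the whole phase in memory while tracking the best world. □

### B.3 Cells and Rules

From now on all rows have weight one.

*Cells.* A *cell* of length $w\ge2$ has atoms $x_0,\dots,x_w$. For $1\le i\le w$, both clauses of $x_{i-1}\leftrightarrow x_i$ are repeated $(w+1-i)B$ times. We call these *wire rows*, and $B$ will exceed the number of all other rows.

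There is a *wall* at $i$ if $x_{i-1}\ne x_i$. A cell without walls is *on* or *off*. When a wire row at wall $i$ is picked, flipping $x_i$ moves the wall forward, and flipping $x_{i-1}$ moves it backward. A wall vanishes when it leaves the cell or meets another wall.

The wire costs of the two moves differ by a nonzero multiple of $B$, so the greedy choice depends only on the walls. If $i\ge2$ and there is no wall at $i-1$, the greedy choice is forward, and the wall moves forward with probability $3/4$. In all other cases, both moves decrease $\sum_{\text{walls }i}(w+1-i)$. This sum therefore falls by at least $1/2$ in expectation at every such flip. As long as only wire rows are picked, we get three facts.

- **(W1)** From any state, a cell loses all its walls within $2w^2$ expected flips of its atoms.
- **(W2)** After $x_0$ is flipped in a wall-free cell, the wall vanishes within $2w$ expected flips. The cell changes value with probability at least $\frac14\cdot\frac23=\frac16$.
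- **(W3)** After $x_w$ is flipped in a wall-free cell, the wall vanishes within $2$ expected flips. It reaches position $1$ with probability at most $3^{1-w}$. Otherwise the cell keeps its value.

The probabilities are those of gambler's ruin.

*Short* cells have a constant length $w$ with $3^{1-w}\le\eta$, for a constant $\eta$ chosen in Appendix B.5. *Long* cells have length $W=\lceil\log T\rceil$, except for ten long *boot cells* of length $\lceil\log n\rceil$.

*Rules.* A *rule* has the form "guards $\Rightarrow c:=v$". It has at most $k-1$ guards, each requiring a cell to be on or off; a cell named alone must be on. Its clause is violated exactly when the last atoms of the guard cells have the required values and the first atom of the target $c$ differs from $v$. A rule is *enabled* in a wall-free world if its clause is violated.

Each rule has a *level* $j\in\{0,\dots,4\}$ and a *multiplicity* $\mu$, which is $1$ unless stated. Its clause is repeated $\mu\Lambda^j$ times, where $\Lambda=n^{2k+2}$. The multiplicities will sum to $O(n^{k+1})$, and we set $B=\Lambda^5$.

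*The Ideal Process.* We analyze a process that differs from WalkSAT in two ways.

1. It picks uniformly among the violated wire rows if there are any. Otherwise it picks uniformly among the violated rows of the highest level.
2. A wall created at the last atom of a long cell is moved forward whenever it would reach position $1$.

Under the natural coupling, the first difference occurs with probability $O(n^{-k-1})$ per flip. The second occurs with probability at most $3^{1-w}$ per such wall.

In the ideal process, an *attempt* picks an enabled rule of the highest level in proportion to multiplicity, flips one of its atoms, and runs until the wall vanishes. By (W2) and (W3), an attempt has one of three outcomes:

- With probability at least $\gamma=1/(12k)$, the rule *fires*: its target changes.
- With probability at most $\eta$, it *slips*: one short guard changes.
- Otherwise nothing changes.

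An attempt takes $O(1)$ expected flips if its target is short, and $O(w)$ if its target is long of length $w$.

### B.4 Compiling a Program

A *digit* is an element of $[q]$ or a *barred* copy of one. A *program* has constants $r$ and $P>2r$, and starts from unbarred digits $y_{-r},\dots,y_{-1}$. Stage $t\ge0$ computes $y_t$ from arguments at distinct positions of the *window* $y_{t-r},\dots,y_{t-1}$. The offsets and the function depend only on $t\bmod P$.

The program halts when the whole window is barred. Until then, we require the first argument of every stage to be unbarred. Given parameters $D$ and $L$, there are two kinds of stage.

- A *chain stage*, for $k\ge3$, applies maps $\phi_1,\dots,\phi_D$ in turn to a tuple of $k-1$ arguments. It outputs one coordinate $e$ of the resulting tuple.
- A *lookup stage* has arguments $a,u_1,\dots,u_{k-1}$. It outputs $\psi(a,h(a,u_1,\dots,u_{k-1}))$, where $h$ takes values in $[L]^D$.

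For each $t \bmod P$, we create a *register* $R_t$, with one long cell per digit, and a *pad* $Z_t$ of short cells. A register *shows* a digit if only that digit's cell is on. Below, an argument digit also names the corresponding cell of that argument's register. Two families of level-2 rules keep the stages in order:

- **(R1)** Any cell of $R_t$ $\Rightarrow$ any cell of $R_{t-r}:=$ off.
- **(R2)** Any cell of a register other than $R_{t-r},\dots,R_{t-1}$ $\Rightarrow$ any cell of $Z_t:=$ off.

*Chain Pads.* The cells are $(j,i,a)$ for each layer $j\in[D]$, coordinate $i\in[k-1]$ and digit $a$. Layer $0$ denotes the argument registers. For all $j$, $i$ and tuples $v$, with $v_1$ unbarred if $j=1$, there is a level-0 rule

$$(j-1,1,v_1),\dots,(j-1,k-1,v_{k-1})\ \Rightarrow\ (j,i,\phi_j(v)_i):=\text{on}.$$

The *output rules*, also at level 0, are $(D,e,a)\Rightarrow R_t[a]:=$ on.

*Lookup Pads.* The cells are tree nodes $(a,\omega)$, where $a$ is unbarred and $\omega$ is a word over $[L]$ of length $1$ to $D$. The root $(a,\emptyset)$ is the register cell $a$. There are two families of rules:

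- **(R3)** Level 2: $u_1,\dots,u_{k-1}\Rightarrow(a,\omega):=$ off, whenever $\omega$ is not a prefix of $h(a,u_1,\dots,u_{k-1})$.
- **Output rules.** Level 0, multiplicity $2^D$: $(a,\omega)\Rightarrow R_t[\psi(a,\omega)]:=$ on, for $|\omega|=D$.

It remains to make the tree grow. For $k=2$ we take $L=2$ and guess. For $|\omega|<D$ and $i\in[2]$, we add the level-0 rule $(a,\omega)\Rightarrow(a,\omega i):=$ on, with multiplicity $2^{|\omega|}$.

For $k\ge3$, $L$ will be large, and guessing would be too slow. Instead the table indicates the right child by switching off one of $L$ prepared cells. For each pad we add short *probes* $p_{b,i}$ and *signals* $s_i$, where $b$ ranges over the cells of the $u_1$ register and $i\in[L]$. These do not belong to $Z_t$, so (R2) does not affect them. With $|\omega|<D$ throughout, the rules are:

- **(P1)** Level 0, multiplicity $2^{|\omega|}$: $(a,\omega),u_2,\dots,u_{k-1}\Rightarrow p_{b,i}:=$ off, where $i$ is letter $|\omega|+1$ of $h(a,b,u_2,\dots,u_{k-1})$.
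- **(P2)** Level 2: $b$ on, $p_{b,i}$ off $\Rightarrow s_i:=$ on.
- **(P3)** Level 2: $b$ on $\Rightarrow p_{b,i}:=$ on; and $b$ off $\Rightarrow p_{b,i}:=$ off.
- **(P4)** Level 1, multiplicity $2^{|\omega|}$: $(a,\omega),s_i\Rightarrow(a,\omega i):=$ on.
- **(P5)** Level 1, multiplicity $2^{|\omega|}$: $(a,\omega)\Rightarrow s_i:=$ off. There is also an unguarded level-1 rule $s_i:=$ off, of multiplicity $1$.

*Initialization.* In the *initial world*, $R_{-r},\dots,R_{-1}$ show the initial window, each probe $p_{b,i}$ agrees with $b$, and all other cells are off. For each boot cell we add level-4 rules, guarded by that cell, that give every non-boot cell its initial value. We also add an unguarded level-3 rule that turns the boot cell off. None of these rules is enabled once all boot cells are off.

### B.5 The Cost of a Stage

**Lemma B.1.** *Let $\eta$ be small enough in terms of $k$ and $P$. From the initial world, the ideal process executes each stage correctly in $O(D+L+W)$ expected flips. It reaches cost zero exactly when the last stage is complete, and the registers then show the final window.*

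*Proof.* Call a wall-free world *quiet* if no rule above level 0 is enabled. By induction, stage $t$ begins in a quiet world in which $R_{t-r},\dots,R_{t-1}$ show the window and the other registers are empty. If $Z_t$ is a chain pad, it is empty at that point.

A cell of $Z_t$ is *correct* if it records a true intermediate value of the chain, or the actual first argument together with a prefix of the actual value of $h$. There are at most $kD$ correct cells.

In every quiet world of the stage, the other pads are empty by (R2). Moreover, only correct cells of $Z_t$ are on. For a lookup pad this follows from (R3). For a chain pad, no other cell can ever be turned on. So the only output rule that can fire writes $y_t$ into $R_t$. Until it fires, the registers do not change, and a correct cell can be lost only by a slip.

*Returning to a Quiet World.* Call a cell *doomed* if it is the target of an enabled rule (R1), (R2) or (R3). Let $K=4/\gamma$ and

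$$\Psi=\#\{\text{doomed cells}\}+K\cdot\#\{\text{signals on}\}+K^2\cdot\#\{\text{probes }p_{b,i}\text{ that differ from }b\}.$$

A world is quiet exactly when $\Psi=0$. A slip never increases $\Psi$, since it either turns off a pad cell or signal, or restores a probe. We first bound the change in $\Psi$ apart from the effects of register changes.

At level 2, suppose that $n_1$ rules (R1)–(R3), $n_2$ rules (P3) and $n_3$ rules (P2) are enabled. Each enabled (P2) comes with an enabled (P3) for the same probe, so $n_3\le n_2$. The expected change in $\Psi$ is at most

$$\frac{-\gamma n_1-\gamma K^2n_2+Kn_3}{n_1+n_2+n_3}\le-\gamma .$$

At level 1, each enabled (P4) comes with an enabled (P5) of equal multiplicity. The expected change is at most $-\gamma K/2+1/2\le-\gamma$.

A level-0 attempt raises $\Psi$ by at most $K^2$. Define a *trial* as a level-0 attempt together with the attempts that follow it until the world is quiet again. If an output rule fires, we end the trial at once. By the drift bounds, a trial has at most $1+K^2/\gamma$ attempts in expectation.

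*Progress in a Trial.* We claim that, with probability at least

$$\gamma'=\frac{\gamma^4}{8(4+kP)},$$

a trial turns on a correct cell or fires the output rule. In a quiet world, the enabled rules of the other pads have total multiplicity at most $kP$.

In a chain pad, every enabled rule makes such progress. At least one is enabled: a rule for the first incomplete layer, or else the output rule. This proves the claim for chains.

In a lookup pad, let $z$ be the deepest node that is on, possibly the root, and let $j$ be its depth. At most one node per depth is on, so the enabled rules of the pad have total multiplicity below $4\cdot2^j$. Each enabled rule guarded by $z$ is thus picked with probability at least $1/(4+kP)$. This proves the claim if $j=D$ or $k=2$.

Otherwise, the following events occur in order, with at least the stated conditional probabilities:

1. The rule (P1) of $z$ fires, with probability $\gamma/(4+kP)$.
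2. Of the two enabled level-2 rules, (P2) is picked and fires, with probability $\gamma/2$.
3. Rule (P3) fires, with probability $\gamma$.
4. The rule (P4) of $z$ fires, with probability $\gamma/4$, because the enabled level-1 rules have total multiplicity below $4\cdot2^j$.

This turns on the correct child of $z$, and the claim follows.

Choose $\eta$ so that $\eta(1+K^2/\gamma)\le\gamma'/2$. Count the correct cells that are on, together with $R_t[y_t]$. This count is at most $kD+1$, and it gains at least $\gamma'/2$ per trial in expectation. So the output rule fires after $O(D)$ expected trials, and hence $O(D)$ expected attempts.

*Finishing the Stage.* Now (R1) clears $R_{t-r}$. It affects no other register, because $P>2r$. Rule (R2) clears $Z_t$. The two register changes raise $\Psi$ by $O(D+L)$ in total, so the world is quiet after $O(D+L)$ further expected attempts. No level-0 rule is attempted in this period, so a chain pad $Z_{t+1}$ is still empty. This restores the induction hypothesis.

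Only two firings in the stage have long targets, so at most $2/\gamma$ attempts have long targets in expectation. The stage thus takes $O(D+L+W)$ expected flips.

Before the program halts, every world visited has a wall or an enabled rule. After the last stage the world is quiet, all pads are empty, and no register shows an unbarred digit. No rule is enabled, and the cost is zero. □

### B.6 Theorem 3.3

*Parameters.* Let $d=k-1$ in case (a), and $d=k$ in cases (b) and (c). Fix a large integer $\beta=\beta(k,\varepsilon)$.

- In (a), use chain stages with $D=2W$, $L=1$ and $q=\lfloor n^{\beta/(\beta+2)}\rfloor$.
- In (b) and (c), use lookup stages with $L=2$ and $L=\lceil\sqrt{\log n}\rceil$ respectively. Set $D=\lfloor\log n/((\beta+2)\log L)\rfloor$ and $q=L^{D\beta}$. A digit then consists of $\beta$ *chunks* from $[L]^D$.

There are $O(n^{1-1/(\beta+2)})$ cells, each of length $O(\log n)$, so $n$ atoms suffice. There are $O(n^k)$ rules, each of multiplicity at most $n$, as assumed in Appendix B.3.

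Identify $V_A$ and $V_B$ with $[q]^d$. For large $\beta$ we have $N=q^d\ge n^{d-\varepsilon/2}$, and hence $ST=o(N)$.

*The Program.* Some vertices of $V_A$ will be publicly *marked*. Each iteration of the program has three parts.

1. **Advance** the pointer by $\Delta$ hops, using a constant number $E$ of stages. In (a), $\Delta=D$. Each of $d$ stages applies $f,g,\dots,f,g$ to the pointer and outputs one digit of the result. In (b) and (c), $\Delta=2$. To apply $f$, we use one lookup for each of the $k\beta$ chunks of its value. We then assemble each digit with $\beta-1$ lookups, in which $a$ is the partial digit, $h$ returns the chunk held in $u_1$, and $\psi$ appends it. We apply $g$ in the same way.
2. **Test** the new pointer in one stage. It outputs a fixed digit, barred exactly when the pointer is marked.
3. **Copy** for $r-1$ stages. Each outputs its first argument $y_{t-r}$, barred exactly when $y_{t-1}$ is barred.

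Take $r=2E$ and $P=2(E+r)$. Unused arguments are ignored, and unused maps $\phi_j$ are identities.

After part 1, the pointer occupies fixed positions among the last $E$ digits. After part 3 it occupies the same relative positions, and we place $z_0$ there initially. All arguments therefore lie in the window. The first argument of every executed stage is unbarred.

The program halts after iteration $I$, where $I\ge1$ is the least index with $z_{I\Delta}$ marked. Its final window reveals $z_{I\Delta}$. No rule depends on both $f$ and $g$.

By Lemma B.1, an iteration takes at most $\Gamma=O(D+L+W)$ expected flips, where we may assume $\Gamma\ge\Delta$. Let $J=\lfloor T/(1000\Gamma)\rfloor$. Since $\Gamma=O(\log n)$ and $T\ge\log^2n$, $J$ tends to infinity. Mark $\lceil N/J\rceil$ vertices of $V_A\setminus\{z_0\}$.

With probability $1-o(1)$, the first $10J\Delta$ hops repeat no vertex. Given this, the tested vertices are a uniform sample without replacement from $V_A\setminus\{z_0\}$. Call $(f,g)$ *good* if there is no such repetition and $J/100<I\le10J$. The input is good with probability at least $0.99-e^{-10}-o(1)\ge0.98$.

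*Running WalkSAT.* On a good input, Markov's inequality shows that the ideal process finishes within $T$ flips of the initial world with probability at least $0.99$.

From a uniformly random world, the ideal process first removes all walls. Complementing all atoms of one cell preserves its walls, and so commutes with this phase. The ten boot cells therefore end the phase with independent uniform values. With probability $1-2^{-10}$, at least one is on. The level-4 and level-3 rules then produce exactly the initial world, with at most one firing per cell, and the cost stays positive meanwhile. By (W1) and (W2), all of this takes $O(n^{1-1/(\beta+2)}\log^2n)=o(n)$ expected flips.

Only boot cells act as guards during this initialization. Over an initialization of at most $n$ flips and the next $T$ flips, the coupling with WalkSAT thus fails with probability at most

$$O\big((T+n)\,n^{-k-1}\big)+n\,3^{1-\log n}+T\,3^{1-W}=o(1).$$

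So on a good input, under either starting convention, WalkSAT returns the final world of the program with probability at least $0.98$. A larger budget does not affect this, because that world has cost zero.

*The Reduction.* An implementation returns that world with probability at least $0.48$ on each good input. Apply Lemma 2.1 with $H=\lfloor J/100\rfloor\Delta$ and $H'=10J\Delta\le T$. If the implementation makes $p\le T$ scans, then

$$0.98\cdot0.48\le 24p/H+o(1).$$

Hence $p=\Omega(T\Delta/\Gamma)$. The ratio $\Gamma/\Delta$ is $O(1)$ in (a), $O(\log n)$ in (b), and $O(\log T+\log n/\log\log n)$ in (c). □

## C. EXTENDED RELATED WORK

Pointer chasing is a standard source of pass lower bounds [21], and Theorem 3.1 is a fairly direct application of it. Lemma 2.1 follows the approach of Mao, Yang and Zhang [19], which uses the density-restoring partitions of Göös, Pitassi and Watson [15]; see also Viola [22]. Dense distributions on permutations appear in Coretti, Dodis and Guo [10]. We include a proof because we need permutations, a constant-factor loss in rounds, and a bound that does not degrade with the length of the path.

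Theorem 3.2 combines three known ideas: presampled transitions for streaming walks [11], speculative evaluation of the possible futures of a Markov chain [6], and sunflower kernels in streams [13]. Exact parallel simulation of single-site dynamics has been studied in distributed models [14]. Computing by a biased random walk goes back to Bennett's Brownian computers [4]. Berenbrink et al. [5] analyze the number of flips that WalkSAT needs on random 2-SAT, whereas we study the cost of executing those flips.

## D. REFERENCES

[1] S. Assadi, Y. Chen, S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. *STOC*, 2019.

[2] S. Assadi, P. Ghosh, B. Loff, P. Mittal, S. Mukhopadhyay. Polynomial pass semi-streaming lower bounds for k-cores and degeneracy. arXiv:2405.14835.

[3] V. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

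[4] C. Bennett. The thermodynamics of computation: a review. *Int. J. Theor. Phys.*, 1982.

[5] P. Berenbrink, A. Coja-Oghlan, C. Cooper, T. Götte, L. Hintze, P. Zakharov. WalkSAT is linear on random 2-SAT. arXiv:2412.04156.

[6] A. Brockwell. Parallel Markov chain Monte Carlo simulation by pre-fetching. *J. Comput. Graph. Stat.*, 2006.

[7] S. Burckel, E. Gioan, E. Thomé. Computation with no memory, and rearrangeable multicast networks. *DMTCS*, 2014.

[8] L. Chen, G. Kol, D. Paramonov, R. Saxena, Z. Song, H. Yu. Near-optimal two-pass streaming algorithm for sampling random walks over directed graphs. arXiv:2102.11251.

[9] R. Chitnis, G. Cormode. Towards a theory of parameterized streaming algorithms. arXiv:1911.09650.

[10] S. Coretti, Y. Dodis, S. Guo. Non-uniform bounds in the random-permutation, ideal-cipher, and generic-group models. *CRYPTO*, 2018.

[11] A. Das Sarma, S. Gollapudi, R. Panigrahy. Estimating PageRank on graph streams. *J. ACM*, 2011.

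[12] P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.

[13] S. Fafianie, S. Kratsch. Streaming kernelization. *MFCS*, 2014.

[14] W. Feng, T. Hayes, Y. Yin. Distributed Metropolis sampler with optimal parallelism. *SODA*, 2021.

[15] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[16] C. Jin. Simulating random walks on graphs in the streaming model. *ITCS*, 2019.

[17] H. Kautz, B. Selman, Y. Jiang. A general stochastic approach to solving problems with hard and soft constraints. In *The Satisfiability Problem: Theory and Applications*, 1997.

[18] G. Kol, D. Paramonov, R. Saxena, H. Yu. Characterizing the multi-pass streaming complexity for solving Boolean CSPs exactly. *ITCS*, 2023.

[19] X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996.

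[20] F. Niu, C. Ré, A. Doan, J. Shavlik. Tuffy: scaling up statistical inference in Markov Logic Networks using an RDBMS. *PVLDB*, 2011. arXiv:1104.3216.

[21] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *STOC*, 1991.

[22] E. Viola. Communication complexity of pointer chasing via the fixed-set lemma. arXiv:2507.08919.
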